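# The SECQ and Finite Subsystems of Infinite Systems of Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a system of closed convex sets with base-set $D$ in a normed space inherits the sum of epigraphs constraint qualification (SECQ) from its finite subsystems. Suppose that the intersection $S$ has nonempty relative interior and finite codimension $c$ in $D$, and that its polar is the convex hull of the weak\* closure of its extreme points and the origin. These conditions are automatic when $D$ is finite dimensional. Put $\kappa=\max\{c,1\}$ if $S$ is affine and $\kappa=c+1$ otherwise. For an arbitrary index set, we characterize the SECQ by limits of $\kappa$-fold intersections. If the index set is compact and these intersections are lower semicontinuous, the SECQ passes from the subsystems formed by $D$ and at most $\kappa$ sets to the whole system. No interior point is needed. When $D$ is the whole of a reflexive Banach space, the conditions on $S$ are necessary for such a principle, and $\kappa$ is optimal for every $S$ satisfying them. As an application, we remove the boundedness assumption from a theorem of Li, Ng and Pong and lower its interior-point condition to the optimal order.

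**Key words:** Infinite system of convex sets, SECQ, strong CHIP, Helly's theorem, codimension.

**AMS Subject Classifications.** Primary, 90C34, 90C25; Secondary, 52A35, 52A07.

## 1 Introduction

A linear inequality valid on an intersection of convex sets need not be a finite sum of inequalities valid on the individual sets. The SECQ is the requirement that such a decomposition always exist. Let $\{D,C_i:i\in I\}$ be a system of closed convex sets in a normed space $X$, with base-set $D$ and with
$$0\in S:=D\cap\bigcap_{i\in I}C_i .$$
Write $\sigma_A$ for the support function of $A$. The system satisfies the SECQ if
$$\operatorname{epi}\sigma_S=K:=\operatorname{epi}\sigma_D+\sum_{i\in I}\operatorname{epi}\sigma_{C_i},$$
where only finite sums are allowed. This implies the strong conical hull intersection property (strong CHIP) of [8, 11], namely $N_S(x)=N_D(x)+\sum_{i\in I}N_{C_i}(x)$ for all $x\in S$.

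The condition was studied for two sets by Burachik and Jeyakumar [5], and for infinite systems by Li, Ng and Pong [13]. Building on [11], the latter authors proved the following result. It is Theorem 5.1 in the preprint version of [13], whose numbering we use. The terminology is explained in section 2.

**Theorem 1.1** ([13]). *Let $I$ be a compact metric space, let $Z=\operatorname{span}D$ have finite dimension $m\ge1$, and let $i\mapsto Z\cap C_i$ be lower semicontinuous.*

**(i)** *Under the $(m+1)$-$D$-interior-point condition, $\{D,Z\cap C_i:i\in I\}$ satisfies the SECQ.*

**(ii)** *If, in addition, $\operatorname{epi}\sigma_{Z\cap C_i}\subseteq\operatorname{epi}\sigma_D+\operatorname{epi}\sigma_{C_i}$ for all $i$, so does $\{D,C_i:i\in I\}$.*

**(iii)** *The latter system also satisfies the SECQ if $D$ is bounded, the $m$-$D$-interior-point condition holds, and all subsystems formed by $D$ and $\min\{m+1,|I|\}$ of the sets $C_i$ satisfy the SECQ.*

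Subsequent work carried epigraph conditions over to inequality systems [10, 14] and related variants of the CHIP to linear regularity [12, 17]. Here we return to the question behind Theorem 1.1: when do finite subsystems determine the SECQ, and how large must they be? The answer depends on the codimension of $S$ rather than on the dimension of $D$.

Section 3 contains the reduction theorems. They use two conditions on $S$, called (A) and (E), which always hold if $\dim D<\infty$ and also hold, for example, for a ball of a Hilbert space. Under these conditions, Theorem 3.1 characterizes the SECQ with no compactness, continuity or interior-point assumption. Theorem 3.2 reduces it to subsystems of size $\kappa$ when $I$ is compact and their intersections are lower semicontinuous.

In section 4 we deduce that, in the setting of Theorem 1.1, the $m$-$D$-interior-point condition suffices for all three conclusions, even for unbounded $D$. The extra hypotheses on subsystems in (ii) and (iii) are replaced by a single necessary and sufficient one. If $\dim(Z\cap C_i)$ is locally constant, relative interiors may replace interiors.

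In section 5 we take $D=X$. We show that $\kappa$ cannot be lowered for any $S$ satisfying (A). We also show that, in a reflexive Banach space, (A) and (E) describe exactly the sets for which a reduction of the kind in Theorem 3.2 is valid.

Several ideas come from earlier work. Ben-Tal, Rosinger and Ben-Israel [2] and Borwein [3] used Helly-type theorems to reduce semi-infinite programs to finite ones under Slater-type conditions. Duffin, Jeroslow and Karlovitz [9] characterized uniform duality for linear systems in $\mathbb R^n$, and our separate treatment of a subspace part and a compact part is in their spirit. The number "codimension plus one" appears in De Santis's Helly theorem for flats [7]. Identity (3.1) below is the translate form of Helly's theorem due to Vincensini and Klee (see [6]). By Borwein, Lucet and Mordukhovich [4], condition (A) means that $S$ is compactly epi-Lipschitzian in $Z$.

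## 2 Notations and preliminary results

All spaces are real, $I\ne\emptyset$, and $\mathbf B$ is the closed unit ball of $X$. We write $d_A$ for the distance to $A$, $N_A(x)$ for the normal cone, $\operatorname{ext}A$ for the set of extreme points, and $\operatorname{ri}A$ for the interior of $A$ in its affine hull. Put
$$Z=\operatorname{span}D,\qquad M=\operatorname{span}S .$$
The SECQ is invariant under translation. We therefore assume $0\in S$, and $0\in\operatorname{ri}S$ whenever $\operatorname{ri}S\neq\emptyset$.

Since $A\supseteq A'$ implies $\operatorname{epi}\sigma_A\subseteq\operatorname{epi}\sigma_{A'}$, the convex cone $K$ is always contained in $\operatorname{epi}\sigma_S$. We use the following standard facts about closed convex sets.

**Lemma 2.1.**

**(i)** *If $A\cap\operatorname{int}A'\ne\emptyset$, then $\{A,A'\}$ satisfies the SECQ. Hence a finite system keeps the SECQ when one adjoins a set whose interior meets its intersection.*

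**(ii)** *Finitely many closed half-spaces with a common point satisfy the SECQ. So do finitely many sets in a finite dimensional space whose relative interiors have a common point.*

**(iii)** *Let $A_1,\dots,A_n\subseteq Z$ and $y\in X^*$. If $(y|_Z,\alpha)=\sum_l(z_l,\alpha_l)$ with $z_l\in Z^*$ and $\sigma_{A_l}(z_l)\le\alpha_l$, then $(y,\alpha)\in\sum_l\operatorname{epi}\sigma_{A_l}$.*

**(iv)** *If $x\in\bigcap_lA_l$ and $(y,\langle y,x\rangle)\in\sum_l\operatorname{epi}\sigma_{A_l}$, then $y\in\sum_lN_{A_l}(x)$.*

*Proof.* Part (i) is [13, Lemma 4.4]. Part (ii) is Farkas' lemma together with [16, Corollary 16.4.1]. For (iii), extend all but one of the $z_l$ by the Hahn–Banach theorem and obtain the last extension by subtraction. In (iv), the summands $(y_l,\alpha_l)$ satisfy $\langle y_l,x\rangle\le\sigma_{A_l}(y_l)\le\alpha_l$, and summation forces equality throughout. □

For $J=(i_1,\dots,i_k)\in I^k$, with repetitions allowed, put
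$$S_J=D\cap C_{i_1}\cap\dots\cap C_{i_k},$$
and call $\{D,C_j:j\in J\}$ a *$k$-subsystem*. We use the notation $S_J$ also for finite subsets $J$ of $I$.

A set-valued map $t\mapsto A_t$ is *lower semicontinuous* if $d_{A_t}(x)\to0$ whenever $t\to t_0$ and $x\in A_{t_0}$. Compact spaces are Hausdorff but need not be metrizable.

**Definition 2.1.** The system satisfies

**(i)** *condition* $(\mathrm L_k)$ if $I$ is a compact space and $J\mapsto S_J$ is lower semicontinuous on $I^k$;

**(ii)** the *$k$-$D$-interior-point condition* [13] if $D\cap\bigcap_{j\in J}\operatorname{int}_Z(Z\cap C_j)\ne\emptyset$ for all $J\in I^k$.

Both conditions become weaker as $k$ decreases. Every finite system satisfies $(\mathrm L_k)$.

**Definition 2.2.** A net $(S_{J_\nu})$ *has the limit* $L$ if $d_{S_{J_\nu}}(x)$ converges for every $x\in X$ and $L=\{x:d_{S_{J_\nu}}(x)\to0\}$. The family of all such limits with $J_\nu\in I^k$ is denoted by $\mathcal L_k$.

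Since $0\le d_{S_J}(x)\le\|x\|$, Tychonoff's theorem shows that every such net has a subnet with a limit. Each $L\in\mathcal L_k$ is closed and convex, with $S\subseteq L\subseteq D$. Moreover, $S_J\in\mathcal L_k\subseteq\mathcal L_{k+1}$ for $J\in I^k$.

Our first condition on $S$ is
$$\operatorname{ri}S\ne\emptyset\quad\text{and}\quad c:=\dim(Z/M)<\infty. \tag{A}$$
Under (A) we fix $r>0$ with $r\mathbf B\cap M\subseteq S$. As $S$ is closed, this inclusion implies that $M$ is closed. Write $Z=M\oplus F$ with $\dim F=c$. Then $Z$ is closed, and the associated projections $P:Z\to M$ and $Q:Z\to F$ are continuous. Put $U=\mathbf B\cap F$ and
$$\kappa=\begin{cases}c+1,&S\ne M,\\ \max\{c,1\},&S=M.\end{cases}$$

The polar $S^\circ=\{a\in M^*:\sigma_S(a)\le1\}$ is $w^*$-compact. Let $E_S$ be the $w^*$-closure of $\{0\}\cup\operatorname{ext}S^\circ$. Our second condition is
$$S^\circ=\operatorname{co}E_S. \tag{E}$$

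**Remark 2.1.** By Minkowski's theorem, (E) holds when $S^\circ$ is finite dimensional. Thus (A) and (E) hold whenever $\dim D<\infty$. If $\dim D=m\ge1$ and $\dim S\ge d$, then
$$\kappa\le\min\{m,\,m-d+1\}, \tag{2.1}$$
because $S\ne M$ forces $\dim S\geq1$. Condition (E) also holds if $S$ is the unit ball of $M$ and $M^*$ is strictly convex, since all unit functionals are then extreme.

## 3 Finite subsystems and the SECQ

Throughout this section we assume (A). We treat separately the functionals that vanish on $M$ and those that vanish on $F$.

**Lemma 3.1.** *If $b\in Z^*\setminus\{0\}$ vanishes on $M$, then $c\ge1$ and $\sigma_L(b)\le0$ for some $L\in\mathcal L_c$.*

*Proof.* Clearly $b|_F\ne0$. For $n\in\mathbb N$, the compact convex set $V_n=\{v\in U:\langle b,v\rangle=1/n\}$ misses $S$ and lies in an affine space of dimension $c-1$. Helly's theorem, applied to the sets $V_n\cap D\cap C_i$, gives $J_n\in I^c$ with $V_n\cap S_{J_n}=\emptyset$. Since $S_{J_n}\cap U$ is convex and contains $0$,
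$$\langle b,v\rangle<1/n\quad\text{for all }v\in S_{J_n}\cap U.$$

Let $L$ be the limit of a subnet $(S_{J_{n_\nu}})$, and let $x\in L$. Choose $x_\nu\in S_{J_{n_\nu}}$ with $x_\nu\to x$. Fix $t\in(0,\frac12]$ with $2t\|Px\|<r$ and $t\|Qx\|<1$. Eventually $-\frac t{1-t}Px_\nu\in S$ and
$$tQx_\nu=tx_\nu+(1-t)\Big(-\frac t{1-t}Px_\nu\Big)\in S_{J_{n_\nu}}\cap U .$$
Hence $t\langle b,x_\nu\rangle=\langle b,tQx_\nu\rangle<1/n_\nu$, and so $\langle b,x\rangle\le0$. □

**Lemma 3.2.**

**(i)** *For each $a\in E_S$ there is $L\in\mathcal L_{c+1}$ with $\sigma_L(a\circ P)\le1$.*

**(ii)** *If $I$ is finite and $a\in S^\circ$, then $a\circ P$ is a convex combination of functionals $z_J\in Z^*$, $J\in I^{c+1}$, with $\sigma_{S_J}(z_J)\le1$.*

*Proof.* Put $G=S+U$ and $G_J=S_J+U$. These convex sets are closed because $U$ is compact, and $0\in\operatorname{int}_ZG$. We claim that
$$G=\bigcap_{J\in I^{c+1}}G_J. \tag{3.1}$$
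Let $x$ belong to the right-hand side. The compact convex sets $(x-U)\cap D\cap C_i$ lie in the $c$-dimensional affine space $x+F$, and any $c+1$ of them meet. By Helly's theorem $(x-U)\cap S\ne\emptyset$, that is, $x\in G$. The other inclusion is obvious.

Take polars in $Z^*$ and let $W=\bigcup_JG_J^\circ$. The set $G^\circ$ is bounded and $w^*$-compact, and the bipolar theorem gives
$$G^\circ=\overline{\operatorname{co}}^{\,w^*}W .$$
Also $\sigma_G(z)=\sigma_S(z)+\|z|_F\|$, so $a\circ P\in G^\circ$ for all $a\in S^\circ$. If $I$ is finite, then $\operatorname{co}W$ is $w^*$-compact and hence equals $G^\circ$. This proves (ii).

For (i), let $a\ne0$ be an extreme point of $S^\circ$. Then $\sigma_S(a)=1$, since otherwise $(1\pm\varepsilon)a\in S^\circ$ for small $\varepsilon$. Suppose that $a\circ P=\frac12(z_1+z_2)$ with $z_1,z_2\in G^\circ$. Then
$$1\le\tfrac12\big(\sigma_S(z_1)+\sigma_S(z_2)\big)\le1-\tfrac12\big(\|z_1|_F\|+\|z_2|_F\|\big).$$
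Thus $z_1$ and $z_2$ vanish on $F$. Their restrictions to $M$ belong to $S^\circ$, so both equal $a$. Hence $a\circ P\in\operatorname{ext}G^\circ$.

Milman's theorem states that the extreme points of a compact set $\overline{\operatorname{co}}\,W$ lie in the closure of $W$. Since $0\in W$ and $a\mapsto a\circ P$ is $w^*$-continuous, it follows that $a\circ P\in\overline W^{w^*}$ for every $a\in E_S$.

For such $a$, choose $z_\nu\in G_{J_\nu}^\circ$ converging weakly\* to $a\circ P$. We may assume that $(S_{J_\nu})$ has a limit $L$. Given $x\in L$, take $x_\nu\in S_{J_\nu}$ with $x_\nu\to x$. The net $(z_\nu)$ is bounded, so
$$\langle a\circ P,x\rangle=\lim_\nu\langle z_\nu,x_\nu\rangle\le1 .\qquad\square$$

**Proposition 3.1.** *Let $(y,\beta)\in\operatorname{epi}\sigma_S$ and $\alpha=\sigma_S(y)$. If $I$ is finite or $y|_M\in\alpha\operatorname{co}E_S$, then $(y,\beta)\in\sum_{L\in\mathcal L_\kappa}\operatorname{epi}\sigma_L$.*

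*Proof.* By Lemma 2.1(iii) we may work in $Z$. With $a=y|_M$,
$$(y|_Z,\beta)=(y\circ Q,\beta-\alpha)+(a\circ P,\alpha).$$
The first summand lies in $\operatorname{epi}\sigma_L$ for some $L\in\mathcal L_\kappa$. This is trivial if $y\circ Q=0$ and follows from Lemma 3.1 otherwise.

If $a=0$, the second summand is zero. If $a\ne0$, then $0<\alpha<\infty$, so $S\neq M$ and $\kappa=c+1$. Lemma 3.2 then shows that $(\alpha^{-1}a\circ P,1)$ is a convex combination of elements of the cones $\operatorname{epi}\sigma_L$, $L\in\mathcal L_\kappa$. □

**Theorem 3.1.** *Let $I$ be arbitrary. Suppose that (A) holds, and that (E) holds or $I$ is finite. Then*
$$\operatorname{epi}\sigma_S=\sum_{L\in\mathcal L_\kappa}\operatorname{epi}\sigma_L .$$
*Consequently, the system satisfies the SECQ if and only if $\operatorname{epi}\sigma_L\subseteq K$ for every $L\in\mathcal L_\kappa$.*

*Proof.* If $\alpha=\sigma_S(y)<\infty$, then $y|_M\in\alpha S^\circ$; for $\alpha=0$ this follows from $r\|y|_M\|\le\alpha$. Thus Proposition 3.1 gives "$\subseteq$". The reverse inclusion holds because each $L$ contains $S$. The last assertion follows since $K$ is a convex cone contained in $\operatorname{epi}\sigma_S$. □

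**Theorem 3.2.** *Suppose that (A) and $(\mathrm L_\kappa)$ hold.*

**(i)** *If (E) holds or $I$ is finite, then*
$$\operatorname{epi}\sigma_S=\sum_{J\in I^\kappa}\operatorname{epi}\sigma_{S_J}.$$
*Thus the SECQ holds if and only if $\operatorname{epi}\sigma_{S_J}\subseteq K$ for all $J\in I^\kappa$. In particular, it holds if every $\kappa$-subsystem satisfies it.*

**(ii)** *Let $x\in S$. If (E) holds, or $I$ is finite, or $\{y|_M:y\in N_S(x)\}$ is finite dimensional, then*
$$N_S(x)=\sum_{J\in I^\kappa}N_{S_J}(x).$$
*In particular, the strong CHIP holds at $x$ if every $\kappa$-subsystem has it at $x$.*

*Proof.* Let $L\in\mathcal L_\kappa$ be the limit of $(S_{J_\nu})$. Passing to a subnet, we may assume $J_\nu\to J\in I^\kappa$. By $(\mathrm L_\kappa)$ we have $S_J\subseteq L$, so $\operatorname{epi}\sigma_L\subseteq\operatorname{epi}\sigma_{S_J}$. Hence (i) follows from Theorem 3.1.

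The first two cases of (ii) follow from (i) and Lemma 2.1(iv). In the third case the same reasoning applies once we check the hypothesis of Proposition 3.1 for $y\in N_S(x)$ and $\alpha=\langle y,x\rangle$. This is clear if $\alpha=0$. Otherwise $\alpha^{-1}y|_M$ belongs to the face $\{a\in S^\circ:\langle a,x\rangle=1\}$, which is compact and finite dimensional. This face is the convex hull of its extreme points, and these are extreme in $S^\circ$. □

## 4 Interior-point conditions and the SECQ

In this section $A_i=Z\cap C_i$. We first show that hypotheses of the kind used in Theorem 1.1 imply $(\mathrm L_k)$.

**Lemma 4.1.** *Suppose that (A) holds, $I$ is compact and $i\mapsto A_i$ is lower semicontinuous. Then the $k$-$D$-interior-point condition implies $(\mathrm L_k)$.*

*Proof.* Let $w\in\operatorname{int}_ZA_j$. We claim that $w\in A_i$ for all $i$ near $j$. Otherwise, separation gives a net $i_\nu\to j$ and unit functionals $z_\nu\in Z^*$ with $\sigma_{A_{i_\nu}}(z_\nu)\le\langle z_\nu,w\rangle$. We may assume that $z_\nu\to z$ weakly\*. Lower semicontinuity yields $\sigma_{A_j}(z)\le\langle z,w\rangle$, and so $z=0$. Therefore $\|z_\nu|_F\|\to0$ and
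$$r\|z_\nu|_M\|\le\sigma_S(z_\nu)\le\langle z_\nu,w\rangle\to0 .$$
Since $P$ and $Q$ are continuous, this contradicts $\|z_\nu\|=1$.

For $J\in I^k$, the set $D\cap\bigcap_{j\in J}\operatorname{int}_ZA_j$ is nonempty, and hence dense in $S_J$. By the claim, each of its points lies in $S_{J'}$ for all $J'$ near $J$. □

**Theorem 4.1.** *Suppose that*

**(a)** *conditions (A) and (E) hold;*

**(b)** *$I$ is compact and $i\mapsto Z\cap C_i$ is lower semicontinuous;*

**(c)** *the $\kappa$-$D$-interior-point condition holds.*

*Then:*

**(i)** *$\{D,Z\cap C_i:i\in I\}$ satisfies the SECQ.*

**(ii)** *$\{D,C_i:i\in I\}$ satisfies the SECQ if and only if*
$$\operatorname{epi}\sigma_{Z\cap C_i}\subseteq K\quad\text{for all }i\in I. \tag{4.1}$$

**(iii)** *$\{D,C_i:i\in I\}$ has the strong CHIP at $x\in S$ if and only if $N_{Z\cap C_i}(x)\subseteq N_D(x)+\sum_{j\in I}N_{C_j}(x)$ for all $i\in I$.*

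*Proof.* The system $\{D,A_i:i\in I\}$ satisfies $(\mathrm L_\kappa)$ by Lemma 4.1. Its $\kappa$-subsystems satisfy the SECQ by Lemma 2.1(i), applied in $Z$, and Lemma 2.1(iii). Theorem 3.2 gives (i). Consequently
$$\operatorname{epi}\sigma_S=\operatorname{epi}\sigma_D+\sum_i\operatorname{epi}\sigma_{A_i},\qquad N_S(x)=N_D(x)+\sum_iN_{A_i}(x),$$
and (ii) and (iii) follow. □

Remark 2.1 now gives the following.

**Corollary 4.1.** *Let $D$ have finite dimension $m\ge1$, and assume (b). The conclusions of Theorem 4.1 hold under the $m$-$D$-interior-point condition. If $\dim S\ge d\ge1$, they hold under the $(m-d+1)$-$D$-interior-point condition.*

**Remark 4.1.** Corollary 4.1 contains all three parts of Theorem 1.1. The extra hypothesis of part (ii) plainly implies (4.1). So does the hypothesis on subsystems in part (iii): if $i\in J$ and the subsystem indexed by $J$ satisfies the SECQ, then $\operatorname{epi}\sigma_{A_i}\subseteq\operatorname{epi}\sigma_{S_J}\subseteq K$.

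The next theorem extends the second assertion of Lemma 2.1(ii) to infinite systems. It applies even when every $A_i$ has empty interior in $Z$.

**Theorem 4.2.** *Suppose that $\dim D<\infty$, that (b) holds, that $i\mapsto\dim A_i$ is locally constant, and that*
$$\operatorname{ri}D\cap\bigcap_{j\in J}\operatorname{ri}A_j\ne\emptyset\quad\text{for all }J\in I^\kappa .$$
*Then the conclusions of Theorem 4.1 hold.*

*Proof.* It suffices to prove (i), so we may assume $X=Z$ and $C_i=A_i$. For finite $T\subseteq I$, put $R_T=\operatorname{ri}D\cap\bigcap_{j\in T}\operatorname{ri}A_j$. If $R_T\ne\emptyset$, then $R_T$ is dense in $S_T$, and the subsystem indexed by $T$ satisfies the SECQ by Lemma 2.1(ii).

*Case 1: some $R_T$ is empty.* Take $T$ minimal with this property, so that $|T|\ge\kappa+1$. Choose $p_j\in R_{T\setminus\{j\}}$ for $j\in T$, and put $M'=\operatorname{span}S_T\supseteq M$.

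We claim that the $p_j$ are affinely independent modulo $M'$. Otherwise there are disjoint nonempty sets $T_1,T_2\subseteq T$ and points $q_l\in\operatorname{co}\{p_j:j\in T_l\}$ with $q_1-q_2\in M'$. Write $q_1-q_2=\lambda(s_2-s_1)$ with $\lambda\ge0$ and $s_1,s_2\in S_T$, and set
$$w=\frac{q_1+\lambda s_1}{1+\lambda}=\frac{q_2+\lambda s_2}{1+\lambda}.$$
Each $j\in T$ lies outside some $T_l$. For that $l$ we have $q_l\in\operatorname{ri}D\cap\operatorname{ri}A_j$, and hence $w\in\operatorname{ri}D\cap\operatorname{ri}A_j$. Thus $w\in R_T$, a contradiction.

It follows that $\kappa\le|T|-1\le\dim(Z/M')\le c$. By the definition of $\kappa$, this forces $S=M=M'$, so $S_T=S$. Theorem 3.2, applied to the finite system indexed by $T$, gives $\operatorname{epi}\sigma_S\subseteq K$.

*Case 2: no $R_T$ is empty.* Choose a finite $T$ with $\bigcap_{i\in T}\operatorname{span}A_i=\bigcap_{i\in I}\operatorname{span}A_i$. Let $L\in\mathcal L_\kappa$ be the limit of $(S_{J_\nu})$, where we may assume $J_\nu\to J$. Let $w\in R_{T\cup J}$, so that $w\in\operatorname{span}A_i$ for all $i\in I$.

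Consider a coordinate $j_\nu\to j$ of $J_\nu$, and let $e=\dim A_j$. Choose affinely independent points $p_0,\dots,p_e\in A_j$ with respect to which $w$ has positive barycentric coordinates. By (b) there are $p_l^\nu\in A_{j_\nu}$ with $p_l^\nu\to p_l$. Eventually these points are affinely independent and $\dim A_{j_\nu}=e$. Since $0\in A_{j_\nu}$, their affine hull is then $\operatorname{span}A_{j_\nu}$, which contains $w$. The barycentric coordinates of $w$ with respect to them converge to positive numbers, so eventually $w\in A_{j_\nu}$.

Thus $w\in L$. By density $S_{T\cup J}\subseteq L$, and so $\operatorname{epi}\sigma_L\subseteq\operatorname{epi}\sigma_{S_{T\cup J}}\subseteq K$. Theorem 3.1 completes the proof. □

**Example 4.1.** The assumption on $\dim A_i$ cannot be omitted. Let $D=\mathbb R^2$ and $C_t=\{(\xi,\eta):|\eta-t\xi|\le t^2\}$ for $t\in[0,1]$. This family is lower semicontinuous, $0\in\operatorname{ri}C_t$ for all $t$, and $S=\{0\}$. The normal cones at $0$ add up to $\{0\}\times\mathbb R$, so the strong CHIP fails.

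## 5 Optimality of the conditions for the SECQ

We now prescribe a nonempty closed convex set $S\subseteq X$ and consider systems with base-set $D=X$ and intersection $S$. Condition (A) and the number $\kappa$ refer to $Z=X$.

**Theorem 5.1.** *Let $S$ satisfy (A), with $\kappa\ge2$. There are two lower semicontinuous systems over compact metric spaces, each with intersection $S$, that satisfy the $(\kappa-1)$-$X$-interior-point condition and fail the strong CHIP. Moreover:*

**(i)** *the first has only $\kappa$ indices;*

**(ii)** *every finite subsystem of the second satisfies the SECQ.*

*Proof.* Put $Y=M$ if $S\ne M$, and $Y=M+\mathbb Re$ with $e\notin M$ if $S=M$. Then $Y$ is closed and has codimension $q=\kappa-1$.

There is $\bar x\in S$ with $N_S(\bar x)\not\subseteq Y^\perp$. Indeed, if $S\ne M$, support $S$ at a boundary point relative to $M$ and extend the functional to $X$. If $S=M$, take a functional that vanishes on $M$ but not at $e$.

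Let $f_1,\dots,f_q$ be a basis of $Y^\perp$, let $f_0=-(f_1+\dots+f_q)$, and let $H_j=\{x:f_j(x)\le0\}$. Any $q$ of the functionals $f_0,\dots,f_q$ are linearly independent, so they take the value $-1$ at a common vector $v$. Note also that $f_0\ge0$ on $H_1\cap\dots\cap H_q$.

(i) Take $H_1,\dots,H_q$ and
$$C=\{x:f_0(x)+d_S(x)^2\le0\}.$$
Their intersection is $S$. Any $q$ of these sets have a common interior point $\varepsilon v$, with $v$ as above and $\varepsilon>0$ small.

If $f_0(h)<0$, then $\bar x+\varepsilon h\in C$ for small $\varepsilon>0$. Hence $N_C(\bar x)\subseteq\mathbb R_+f_0$. All normal cones of the system at $\bar x$ therefore lie in $Y^\perp$, and the strong CHIP fails.

(ii) Take $H_1,\dots,H_q$, with isolated indices, and
$$C_t=\{x:f_0(x)+t\,d_S(x)\le t^2\},\qquad t\in[0,1].$$
All these sets contain $S$, and a common point satisfies $d_S(x)\le t$ for all $t\in(0,1]$. So the intersection is $S$. The points satisfying the strict inequality are dense in $C_t$ and remain feasible under small changes of $t$. This gives lower semicontinuity.

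We have $C_0=H_0$, and $S\subseteq\operatorname{int}C_t$ for $t>0$. Consequently any $q$ of the sets have a common interior point $\varepsilon v$, and all finite subsystems satisfy the SECQ by Lemma 2.1(i) and (ii). Again all normal cones at $\bar x$ lie in $Y^\perp$. □

**Remark 5.1.** By Lemmas 4.1 and 2.1(i), both systems satisfy $(\mathrm L_{\kappa-1})$, and their $(\kappa-1)$-subsystems satisfy the SECQ. The first satisfies $(\mathrm L_k)$ for every $k$. So in Theorem 3.2 neither the size of the subsystems nor the order of the continuity assumption can be lowered, even if the other is raised arbitrarily. Taking $X=\mathbb R^m$, and for $S$ a point or a $d$-dimensional ball, shows that the orders $m$ and $m-d+1$ in Corollary 4.1 cannot be replaced by smaller positive integers.

It remains to consider (A) and (E).

**Definition 5.1.** Let $k\in\{1,2,\dots,\infty\}$. The set $S$ is *$k$-determined* if the SECQ holds for every system with base-set $X$ and intersection $S$ that has the following property: for each positive integer $j\le k$, condition $(\mathrm L_j)$ holds and all $j$-subsystems satisfy the SECQ.

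The next lemma is a sequential variant of the characterizations in [4]. We include a direct proof.

**Lemma 5.1.** *Let $X$ be a reflexive Banach space, and suppose that $S\ni0$ fails (A). Then there is a weakly null sequence of unit vectors $u_l\in X^*$ with $\sigma_S(u_l)\to0$.*

*Proof.* In a reflexive space, every point in the weak closure of a bounded set is the weak limit of a sequence from that set (see [15]). Suppose that the required sequence does not exist. Then $(0,0)$ is outside the weak closure of $\{(u,\sigma_S(u)):\|u\|=1,\ \sigma_S(u)\le1\}$. Hence there are $x_1,\dots,x_n\in X$ and $\delta>0$ with
$$\delta\|u\|\le\sigma_S(u)+\sum_{j=1}^n|\langle u,x_j\rangle|\quad\text{for all }u\in X^* . \tag{5.1}$$

Let $Y$ be the closed span of $S$. By (5.1), the map $u\mapsto(\langle u,x_j\rangle)_j$ is injective on $Y^\perp$. Thus $Y$ has finite codimension and is the range of a continuous projection $\Pi$.

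Approximate each $\Pi x_j$ within $\delta/(2n)$ by an element of $\operatorname{span}S$, and apply (5.1) to $u=a\circ\Pi$. This gives points $s_0=0,s_1,\dots,s_p\in S$ and $\gamma>0$ with
$$\tfrac\delta2\|a\|\le\sigma_S(a)+\gamma\sum_{l=1}^p|\langle a,s_l\rangle|\quad\text{for all }a\in Y^* .$$
Let $s$ be the mean of $s_0,\dots,s_p$. If $\sigma_S(a)<\infty$, the numbers $\sigma_S(a)-\langle a,s_l\rangle$ are nonnegative and have mean $\sigma_{S-s}(a)$. Since $s_0=0$, both $\sigma_S(a)$ and each $|\langle a,s_l\rangle|$ are at most $(p+1)\sigma_{S-s}(a)$.

Therefore $\sigma_{S-s}\ge\delta'\|\cdot\|$ on $Y^*$ for some $\delta'>0$. By separation, $s\in\operatorname{int}_YS$. Thus (A) holds, a contradiction. □

**Theorem 5.2.** *For a nonempty closed convex subset $S$ of a reflexive Banach space $X$, the following are equivalent.*

**(i)** *$S$ satisfies (A) and (E).*

**(ii)** *$S$ is $k$-determined for some finite $k$.*

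**(iii)** *$S$ is $\infty$-determined.*

*In that case the least $k$ in (ii) is $\kappa$. For sets that satisfy (A), these assertions hold in every normed space.*

*Proof.* Theorem 3.2 gives (i)⇒(ii) with $k=\kappa$, and Remark 5.1 excludes smaller $k$. The implication (ii)⇒(iii) is trivial. It remains to show that (iii) fails whenever (i) does.

*Case 1: (A) holds and (E) fails.* Reflexivity is not used in this case. Let $I$ be the $w^*$-compact set $E_S$ together with an isolated index $*$. Put
$$C_*=M,\qquad C_a=\{x\in X:\langle a,Px\rangle\le1\}\quad(a\in E_S).$$
By the Krein–Milman and bipolar theorems, the intersection is $S$. Since $0\in M\cap\operatorname{int}C_a$, all finite subsystems satisfy the SECQ. If $x\in S_J$ and $0<t<1$, then $tx\in S_{J'}$ for all $J'$ near $J$. So $(\mathrm L_k)$ holds for all $k$.

Now
$$\operatorname{epi}\sigma_M=M^\perp\times\mathbb R_+,\qquad\operatorname{epi}\sigma_{C_a}=\{(\lambda a\circ P,\alpha):0\le\lambda\le\alpha\}.$$
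Suppose that the SECQ holds, and let $a\in S^\circ$. Decomposing $(a\circ P,1)$ and restricting to $M$ gives a finite sum $a=\sum_l\lambda_la_l$ with $a_l\in E_S$, $\lambda_l\ge0$ and $\sum_l\lambda_l\le1$. As $0\in E_S$, this yields (E), a contradiction.

*Case 2: (A) fails.* Take $(u_l)$ from Lemma 5.1. A normalized weakly null sequence has a basic subsequence (Bessaga–Pełczyński; see [1]). We may therefore assume that $(u_l)$ is basic and that $\sigma_S(u_l)<l^{-2}$. Its coefficient functionals are uniformly bounded. By the Hahn–Banach theorem and reflexivity, there are $v_l\in X$ and $\beta>0$ with
$$\langle u_l,v_j\rangle=\delta_{lj},\qquad\|v_l\|\le\beta .$$

By Mazur's theorem, we can partition $\mathbb N$ into consecutive nonempty finite intervals $\Lambda_1,\Lambda_2,\dots$ such that some $w_n\in\operatorname{co}\{u_l:l\in\Lambda_n\}$ has $\|w_n\|\le n^{-2}$. Write $n(l)=n$ for $l\in\Lambda_n$. Then $n(l)\le l$ and $n(l)\to\infty$. On the one-point compactification $I=\mathbb N\cup\{\infty\}$, define
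$$C_\infty=X,\qquad C_l=\Big\{x:\langle u_l,x\rangle+\frac{d_S(x)}{n(l)}\le\frac1{n(l)^2}\Big\}.$$

We have $S\subseteq\operatorname{int}C_l$ for all $l$, so all finite subsystems satisfy the SECQ. If $x$ lies in every $C_l$, averaging over $\Lambda_n$ with the weights of $w_n$ gives $d_S(x)\le(1+\|x\|)/n$ for all $n$. Hence the intersection is $S$.

Since (A) fails, $S\ne X$. By the Bishop–Phelps theorem, $S$ has a nonzero normal at some point. All normal cones of the sets $C_l$ at that point are $\{0\}$. So the strong CHIP fails, and with it the SECQ.

Finally we verify $(\mathrm L_k)$ for every $k$. Let $J\in I^k$ and $x\in\operatorname{int}S_J$; such points are dense in $S_J$. Take any $\varepsilon>0$ with $x+\varepsilon\mathbf B\subseteq S_J$, and put $\eta=\varepsilon/(k\beta)$. Choose $l_0$ such that
$$\langle u_l,x\rangle+\frac{\|x\|+\varepsilon}{n(l)}\le\eta\quad\text{for all }l>l_0 .$$
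Every $J'$ sufficiently near $J$ arises from $J$ by replacing some entries $\infty$ with integers greater than $l_0$. Let $T$ be the set of these integers, and put $x'=x-\eta\sum_{l\in T}v_l$. Then $\|x'-x\|\le\varepsilon$, so $x'\in S_J$. For $l\in T$,
$$\langle u_l,x'\rangle+\frac{d_S(x')}{n(l)}\le\langle u_l,x\rangle-\eta+\frac{\|x\|+\varepsilon}{n(l)}\le0 .$$
Thus $x'\in S_{J'}$, which proves $(\mathrm L_k)$. □

**Remark 5.2.** The last assertion of Theorem 5.2, applied in the space $M$, shows that (E) does not depend on the choice of the origin in $\operatorname{ri}S$. The necessity of (A) is proved here only for reflexive spaces.

**Example 5.1.** In $\ell_2$, the unit ball of a closed subspace of finite codimension $c$ is $(c+1)$-determined, and no smaller number will do. The positive cone fails (A), so it is not even $\infty$-determined.

The set $S=\{x:x_n\le n\text{ for all }n\}$ has interior points, but it is not $\infty$-determined either. Indeed, let $(e_n)$ be the unit vector basis. Then $S^\circ$ is the closed convex hull of the compact set $\{0\}\cup\{e_n/n:n\in\mathbb N\}$, which contains $E_S$ by Milman's theorem. Hence $\sum_n2^{-n}e_n/n\in S^\circ\setminus\operatorname{co}E_S$, and (E) fails.
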